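\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\sound}{\mathit{sound}}

\begin{document}

\title{Hardness of approximate Nash equilibrium in negative\\
congestion games with exponentially many players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magniez, de Rougemont, Santha and Zeitoun showed that in symmetric congestion games with negative delays and $\alpha$-bounded jump, the time needed to find an $\eps$-approximate Nash equilibrium grows polynomially with $\alpha$ and with the number $n$ of players. We prove that no algorithm makes both dependences polylogarithmic, unless every problem in $\PLS$ is solvable in polynomial time. When $n$ is written in binary and the jumps are unrestricted, the problem is $\PLS$-complete for every constant $\eps>0$. This holds even for two-valued delay functions and strategies of constant size $k=k(\eps)$. In contrast, for constant $\eps$ and $k$, the problem is solvable in polynomial time if $n$ is polynomially bounded, if $\alpha$ is polynomially bounded, or if $\eps\geq k$.
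\end{abstract}

\section{Introduction}

In a congestion game every player selects a set of resources, and pays for each of them a delay that grows with the number of its users. Rosenthal~\cite{R73} proved by a potential argument that these games have pure Nash equilibria. Finding one is complete for the class $\PLS$ of local search problems~\cite{JPY88,FPT04}. Skopalik and V\"ocking~\cite{SV08} showed that for positive delays it does not help to ask only for an $\eps$-approximate equilibrium, where no player can improve her cost by more than an $\eps$ fraction. Their result was later extended to more restricted positive delay functions~\cite{CFGS11,ST25}.

Symmetric games, where all players have the same strategies, behave better if the delays do not change too abruptly. Say that a game has $\alpha$-bounded jump if one more user changes a delay by a factor of at most $\alpha$. Chien and Sinclair~\cite{CS07} proved that in symmetric games of this kind with positive delays, a natural dynamics reaches an approximate equilibrium quickly. Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11} proved the same for negative delays, that is for resources which pay a reward that decreases with congestion. They also showed that mixing the two signs makes the problem $\PLS$-complete.

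These convergence bounds are polynomial in the \emph{values} of $\alpha$ and of the number $n$ of players. But the players of a symmetric game need not be listed. The game is described by the common strategies, the delay functions and the integer $n$, and a state is described by the number of players on each strategy. If the delay functions have few steps, these descriptions can be exponentially shorter than $n$, and the bounds are only pseudo-polynomial. There is a good reason to hope for a polynomial algorithm. Large populations are usually modelled as a continuum, for which equilibria are the solutions of a convex program~\cite{BMW56,FPT04}. For polymatroid strategy spaces, discrete and continuous equilibria are indeed known to be close~\cite{H26}.

In this paper we show that for negative games this hope fails. Although the problem is easy for polynomially many players and easy for a continuum of players, it is $\PLS$-complete for exponentially many players, for every constant approximation factor. The hard games have strategies of constant size and exponentially large jumps. We also show that for strategies of constant size, superpolynomial jumps are necessary for hardness. To our knowledge, approximate equilibria of symmetric games with negative, non-decreasing delays were not known to be hard for any constant $\eps$.

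\section{Preliminaries and results}
\subsection{Context}

\subsubsection{Congestion games}

A \emph{symmetric negative congestion game} is a tuple $G=(n,E,(d_e)_{e\in E},Z)$. Here $n$ is the number of players, $E$ is a set of $m$ \emph{edges}, $Z\subseteq 2^E$ is the set of \emph{strategies}, and each \emph{delay function} $d_e$ is a non-decreasing function from $\{1,\dots,n\}$ to the negative integers. We assume that every edge lies in some strategy. We work with the \emph{rewards} $r_e=-d_e$, which are positive and non-increasing, and put $D=\max_e r_e(1)$. The \emph{strategy size} is $k=\max_{z\in Z}|z|$. The game has \emph{$\alpha$-bounded jump} if $r_e(t)\leq\alpha\, r_e(t+1)$ for all $e$ and $t<n$.

A \emph{state} is a vector $x\in\mathbb N^Z$ of sum $n$, where $x_z$ counts the players on $z$. We write $x-z$ and $x+z$ for the vectors with one player fewer and one player more on $z$. The \emph{congestion} of $e$ is $f_e(x)=\sum_{z\ni e}x_z$. A player on $z$ has \emph{utility} $u_z(x)=\sum_{e\in z}r_e(f_e(x))$, which is the opposite of her cost. When she changes strategy, her utility and the \emph{potential}
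$$\Phi(x)=\sum_{e\in E}\sum_{t=1}^{f_e(x)}r_e(t)$$
change by the same amount~\cite{R73}.

A game is in \emph{compact form} if $Z$ is listed explicitly, each delay function is given by its intervals of constancy and its values on them, and all numbers, including $n$, are in binary. Every game has $D$-bounded jump, so we can always assume that $\log\alpha$ is at most the input length.

\subsubsection{Local search problems}

The class $\PLS$~\cite{JPY88} contains the problems of finding a local optimum when an initial solution, the value of a solution, and a better neighbor (if there is one) can be computed in polynomial time. A reduction maps instances to instances and solutions back to solutions, both in polynomial time. We use the standard complete problem \textsc{LocalOpt}: given circuits $S:\{0,1\}^\lambda\to\{0,1\}^\lambda$ and $V:\{0,1\}^\lambda\to\{0,\dots,2^\lambda-1\}$, find $\xi$ such that $V(S(\xi))\leq V(\xi)$.

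\subsubsection{Approximate Nash equilibrium}

Let $\eps>0$. The move of a player from $z$ to $z'$ is an \emph{$\eps$-move} if
$$u_{z'}(x-z+z')>(1+\eps)\,u_z(x).$$
A state without $\eps$-moves is an \emph{$\eps$-approximate Nash equilibrium}. This is the definition of~\cite{MRSZ11}, except that we also allow $\eps\geq1$, which is meaningful in negative games. The \emph{$\eps$-Nash dynamics} repeatedly makes an $\eps$-move of largest gain. A state has at most $|Z|^2$ neighbors and $\Phi$ is easy to evaluate, so finding an $\eps$-approximate Nash equilibrium of a game in compact form is in $\PLS$.

\subsection{Related results}

Our subject is the following theorem.

\begin{theorem}[Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11}]
\label{thm:mrsz}
Let $0<\eps<1$. In a symmetric negative game with $\alpha$-bounded jump, the $\eps$-Nash dynamics stops after $O((\alpha n^2+nm)\eps^{-1}\log(nmD))$ steps, whatever the initial state.
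\end{theorem}

One of our algorithms uses a classical rounding theorem.

\begin{theorem}[Beck and Fiala~\cite{BF81}]
\label{thm:bf}
Given a $0/1$ matrix $A$ with at most $t$ ones per column and a rational vector $y$, one can round each coordinate of $y$ up or down in polynomial time so that the resulting vector $x$ satisfies $\|A(x-y)\|_\infty\leq t$.
\end{theorem}

\subsection{Our contributions}

Our main result is {\bf Theorem~\ref{thm:main}}. For every large enough constant $k$ and every constant $0<\eps\leq k^{1/45}$, finding an $\eps$-approximate Nash equilibrium of a symmetric negative game in compact form with strategy size at most $k$ is $\PLS$-complete. Hence Theorem~\ref{thm:mrsz} cannot be improved to a running time polynomial in $\log n$, $\log\alpha$ and the rest of the input, by any algorithm, unless all of $\PLS$ is solvable in polynomial time.

Section~\ref{sec:easy} shows that the restrictions in this statement are needed. {\bf Theorem~\ref{thm:few}} is the simple observation that $\alpha$ can be removed from Theorem~\ref{thm:mrsz}. {\bf Theorem~\ref{thm:jump}} shows that for constant $k$ one can instead remove $n$, by starting the dynamics from a suitable state. Thus for constant $k$, either of $n$ and $\alpha$ may be exponentially large, and hardness appears when both are. {\bf Theorem~\ref{thm:factor}} gives a polynomial algorithm for $\eps=k$ with no assumption on $n$ or $\alpha$, so the range of $\eps$ in the main result is optimal up to the value of the exponent. We leave open the case of bounded jump when both $n$ and $k$ are unrestricted.

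The hardness proof has two stages. Reductions for positive games make each move significant by letting the costs of the players differ by exponential factors. In a symmetric negative game a poor player can take any large reward that is on offer, so we make the whole computation run on rewards of comparable size. Each step of the local search is then paid for by the move of fresh players, and the population acts as a unary clock. In Section~\ref{sec:systems} we express \textsc{LocalOpt} by a system of integer counters that never have to decrease ({\bf Theorem~\ref{thm:system}}). In Section~\ref{sec:hard} we turn such a system into a game.

The first stage uses several known ideas. Passing a solution between copies of a circuit goes back to Krentel~\cite{K89}, locking correctly evaluated gates to Skopalik and V\"ocking~\cite{SV08}, and a value register shared by the copies appears in Scheder and Tantow~\cite{ST25}. Potentials that grow by exactly one per step are used in~\cite{HY17,FGMS20}. In the second stage, the quota edges adapt the symmetrization of~\cite{FPT04}.

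\section{Tractable games}
\label{sec:easy}

For the next two theorems let $0<\eps\leq 1$, put $r_e(n+1)=r_e(n)$, and define
$$g(x)=\max_{z\in Z}\sum_{e\in z}r_e(f_e(x)+1).$$

\begin{lemma}
\label{lem:gain}
A step of the $\eps$-Nash dynamics from $x$ increases $\Phi$ by at least $\eps g(x)/2$.
\end{lemma}
\begin{proof}
Take a player of utility $u$ who has an $\eps$-move, and let $u'$ be the utility of her best response. Then $u'>(1+\eps)u$, and $u'\geq g(x)$ by symmetry. So this response is an $\eps$-move of gain at least $\eps u'/(1+\eps)\geq\eps g(x)/2$.
\end{proof}

\begin{theorem}
\label{thm:few}
Let $0<\eps\leq1$. In every symmetric negative game the $\eps$-Nash dynamics stops after $O(n\eps^{-1}\log(nmD))$ steps.
\end{theorem}
\begin{proof}
We use the standard inequality of submodular maximization~\cite{NWF78}. If $x^*$ maximizes $\Phi$, then
$$\Phi(x^*)-\Phi(x)\leq\sum_e f_e(x^*)\,r_e(f_e(x)+1)\leq n\,g(x).$$
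The left side is an integer between $0$ and $nmD$. By Lemma~\ref{lem:gain} each step multiplies it by at most $1-\eps/(2n)$.
\end{proof}

\begin{theorem}
\label{thm:jump}
Let $0<\eps\leq1$. For symmetric negative games in compact form with $\alpha$-bounded jump, an $\eps$-approximate Nash equilibrium can be found in time polynomial in the input length, $1/\eps$ and $\alpha^k$.
\end{theorem}
\begin{proof}
Let $\beta=2k+2$, $L=m\beta\alpha^\beta$ and $\sigma(x)=\max_e r_e(f_e(x)+1)$, so that $\sigma(x)\leq g(x)$. We compute a state $x^0$ such that
\begin{equation}
\label{eq:start}
\Phi(x)-\Phi(x^0)\leq L\,\sigma(x)\qquad\mbox{for every state }x.
\end{equation}

For each reward value $\theta$ of the game, let $b_e(\theta)$ be the number of $t\in\{1,\dots,n+1\}$ with $r_e(t)>\theta$. Let $P_\theta$ be the set of real vectors $y\geq0$ of sum $n$ with $f_e(y)\geq b_e(\theta)$ for all $e$. Every state $x$ lies in $P_{\sigma(x)}$. Extend the contribution of each edge to $\Phi$ by linear interpolation. It is concave with polynomially many pieces, so $F(\theta)=\max_{P_\theta}\Phi$ is computed by linear programming. Among the $\theta$ with $P_\theta\neq\emptyset$ choose one that maximizes $F(\theta)-L\theta$, and let $y$ attain $F(\theta)$.

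Apply Theorem~\ref{thm:bf} to $y$ and the edge--strategy incidence matrix with an additional row of ones. Then add or remove at most $k+1$ players to obtain a state $x^0$. For every $e$ we have $f_e(x^0)\geq f_e(y)-\beta\geq b_e(\theta)-\beta$. Since $r_e(b_e(\theta)+1)\leq\theta$, the bounded jump gives $r_e(f_e(x^0)+1)\leq\alpha^\beta\theta$. So the rounding loses at most $\beta\alpha^\beta\theta$ per edge, and for every state $x$,
$$\Phi(x^0)\geq F(\theta)-L\theta\geq F(\sigma(x))-L\sigma(x)\geq\Phi(x)-L\sigma(x).$$

Run the dynamics from $x^0$, and let $\delta_t$ be the increase of $\Phi$ in the first $t$ steps. As long as it runs, we have $1\leq\delta_t\leq LD$ for $t\geq1$, and $\delta_{t+1}\geq(1+\eps/(2L))\delta_t$ by (\ref{eq:start}) and Lemma~\ref{lem:gain}. Hence it stops after $O(L\eps^{-1}\log(LD))$ steps.
\end{proof}

\begin{theorem}
\label{thm:factor}
For symmetric negative games in compact form with strategy size $k$, a $k$-approximate Nash equilibrium can be found in polynomial time.
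\end{theorem}
\begin{proof}
In this proof put $r_e(t)=0$ for $t>n$, and let $0=\theta_0<\dots<\theta_q$ be the reward values. Start with $n$ players on every strategy. In stage $i=0,\dots,q$, visit each strategy $z$ once, and remove players from it as long as all its edges have reward at most $\theta_i$. Stop as soon as $n$ players remain, which happens in stage $q$ at the latest. The number of removals in a visit is computed directly from the breakpoints.

Suppose that we stop in stage $i$, in state $x$. Removals only increase rewards. So every remaining player has utility at least $\theta_i$, because either $i=0$ or she survived stage $i-1$. An edge with $f_e(x)<n$ has lost a player, and the last such removal shows that $r_e(f_e(x)+1)\leq\theta_i$. A deviating player therefore gains at most $\theta_i$ on each of at most $k$ new edges.
\end{proof}

\section{Counter systems}
\label{sec:systems}

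A \emph{counter system} consists of bits, counters and drives. An \emph{assignment} $X$ gives each bit a value in $\{0,1,\bot\}$, where $\bot$ means undefined. For $b\in\{0,1\}$, the \emph{literal} $[v=b]$ has value 1 (true) if the bit $v$ equals $b$, and 0 (false) otherwise. The literals $[v=0]$ and $[v=1]$ are \emph{opposite}, and both are false when $v=\bot$.

The \emph{counters} are ordered, and each is defined as the minimum of a nonempty list of forms. A \emph{form} is a constant 0 or 1 plus a sum of at most five \emph{terms}, and a term is a literal or an earlier counter. No bit or counter occurs twice in a form. Thus $X$ determines a non-negative integer value $y(X)$ for every counter $y$.

A \emph{drive} is a triple $(\ell,a,b)$ of a literal and two counters, such that $a$ is one of the forms of $b$. It is \emph{active} if $a(X)>b(X)$, which we read as a request to make $\ell$ true. The assignment $X$ is \emph{live} if exactly one drive is active, the literal of this drive is false, and setting its bit to $\bot$ changes no counter. The system has \emph{degree} $\Delta$ if every counter has at most $\Delta$ forms, and every bit and counter occurs in at most $\Delta$ forms and $\Delta$ drives.

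\begin{theorem}
\label{thm:system}
There is a constant $\Delta$ with the following property. From an instance of \textsc{LocalOpt} one can construct in polynomial time a counter system of degree $\Delta$, such that any assignment which is not live yields a solution of the instance in polynomial time.
\end{theorem}

\begin{proof}
We first make the value grow by one per step. Consider words $w=(\xi,t)$, where $\xi\in\{0,1\}^\lambda$ and $t$ is an integer of $\lambda+1$ bits, and let $\nu(w)=\min(t,V(\xi))$. For $i\in\{0,1,2,3\}$ put $\tau_i(w)=4\nu(w)+i$. Let $S_0,S_1,S_2$ be the identity and $S_3(w)=(S(\xi),\nu(w)+1)$. The all-zero word has $\tau_0=0$. With indices modulo 4,
\begin{equation}
\label{eq:meter}
\tau_{i+1}(S_i(w))=\tau_i(w)+1\qquad\mbox{unless $\xi$ is a solution.}
\end{equation}

Let $h=\lambda+3$. The reflected Gray code $\gamma(T)$ has bit $j$ equal to 1 if and only if $\lfloor T/2^j\rfloor\bmod4\in\{1,2\}$, for $0\leq j<h$. The words $\gamma(T)$ and $\gamma(T+1)$ differ in a single position $j$, at which $\lfloor T/2^j\rfloor$ is even. A word over $\{0,1,\bot\}$ \emph{shows} $T$, for $0\leq T<2^h-1$, if it is $\gamma(T)$, possibly with $\bot$ in that position. A word shows at most one number.

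\paragraph{Bits.}
Let $C_i$ be a circuit of binary NAND gates with bounded fan-out that maps $w$ to $S_i(w)$, $\gamma(\tau_i(w))$ and $\gamma(\tau_i(w)+1)$, all outputs being distinct gates. Call these three blocks of outputs $R_{i+1}$, $A^i$ and $B^i$, and identify the inputs of $C_i$ with $R_i$. The system has a bit for every gate of the four circuits, a register $\Gamma$ of $h$ further bits, and the marks introduced below.

A \emph{clause} is a sum of literals, and it is true if it is positive. Its \emph{head} is the first literal written. A gate $v$ with inputs $v',v''$ has the \emph{gate clauses}
$$[v=1]+[v'=1],\qquad[v=1]+[v''=1],\qquad[v=0]+[v'=0]+[v''=0],$$
where a repeated literal is written once. If all three are true, then $v$ is defined, and it is correct however its undefined inputs are completed.

We define five lists of clauses, called \emph{chains}. Chain $i\in\{0,1,2,3\}$ consists of the gate clauses of $C_i$ in topological order, followed by the \emph{window clauses}
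$$[\Gamma_j=b]+[A^i_j=1-b]+[B^i_j=1-b]\qquad(0\leq j<h,\ b\in\{0,1\}).$$
Chain $*$ consists of the clauses $[v=0]$ for the bits $v$ of $R_0$ and $\Gamma$. Every chain $Q_1,\dots,Q_q$ receives its own bits $\mu_1,\dots,\mu_q$, called \emph{marks}, and the \emph{static clauses}
$$[\mu_j=0]+[\mu_{j-1}=1]\quad(1<j\leq q),\qquad\qquad[\mu_j=0]+Q_j\quad(1\leq j\leq q).$$
These say that if $\mu_j\neq0$, then $Q_j$ is true and all earlier marks are 1. The chain is \emph{complete} if $\mu_q=1$. Its \emph{erasing clauses} are $[\mu_q=0],\dots,[\mu_1=0]$, and its \emph{marking clauses} are $[\mu_1=1],\dots,[\mu_q=1]$, in these orders.

\paragraph{Counters and drives.}
A \emph{task} is given by two forms, its \emph{cap} and its \emph{base}, and a list of clauses $Q_1,\dots,Q_q$. It has the counters
$$y_0=\mbox{cap},\qquad y_j=\min(y_{j-1},\ \mbox{base}+Q_j),$$
and the drives $(\mbox{head of }Q_j,\,y_{j-1},\,y_j)$. If cap $=$ base, the task is \emph{off}: all $y_j$ equal the base and no drive is active. If cap $=$ base $+\,1$, the task is \emph{on}: $y_j$ equals the cap if $Q_1,\dots,Q_j$ are true, and the base otherwise. Its only active drive is then that of the first false clause, if there is one.

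The \emph{static task} has cap 1 and base 0, and lists the static clauses chain by chain, by increasing $j$. Its last counter is called $\sound$. We put
$$\ok=\min\Big(\sound,\ \sum_{\rm chains}[\mbox{last mark}=1]\Big).$$
The \emph{start task} has cap $\sound$ and base $\ok$. It lists the erasing clauses of chains $0,1,2,3$, then the clauses of chain $*$, then the marking clauses of chain $*$.

Next come counters that decode $\Gamma$. Let $c_{h,i}=0$ for $0\leq i\leq3$, and for $j=h-1,\dots,0$ let
\begin{align*}
c_{j,1}&=c_{j+1,0}+c_{j+1,2}, & c_{j,3}&=c_{j+1,1}+c_{j+1,3},\\
c_{j,0}&=\min(c_{j,1}+[\Gamma_j=1],\ c_{j,3}+\ok), & c_{j,2}&=\min(c_{j,3}+[\Gamma_j=0],\ c_{j,1}).
\end{align*}

Finally, for $p\in\{0,1,2,3\}$, \emph{task $p$} has base $c_{0,p}$. Its cap is $c_{0,p-1}$ if $p>0$, and $c_{0,3}+\ok$ if $p=0$. The \emph{predecessors} of chain $p$ are chain $p-1\bmod 4$ and, if $p=0$, also chain $*$. The list of task $p$ has five parts:
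\begin{enumerate}
\item the erasing clauses of all chains other than $p$ and its predecessors;
\item the gate clauses of $C_p$, in the same order as in chain $p$;
\item the marking clauses of chain $p$;
\item the erasing clauses of the predecessors;
\item the clauses $[\Gamma_j=b]+[B^p_j=1-b]$, for all $j$ and $b$.
\end{enumerate}

Only $\ok$ and the four counters $c_{0,p}$ occur in more than constantly many forms. For each of them we add a sequence of duplicates, each having the previous one as its only form, and we use a different duplicate for every occurrence. This changes no value and makes the degree constant.

\begin{lemma}
\label{lem:clock}
If $\ok=0$, then all $c_{j,i}$ are 0 and tasks $0,1,2,3$ are off. If $\ok=1$ and $\Gamma$ shows $T$, then $c_{j,i}$ is the number of integers in $[0,\lfloor T/2^j\rfloor)$ congruent to $i$ modulo 4. In that case task $T\bmod4$ is on and the other three are off.
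\end{lemma}
\begin{proof}
Both claims about $c_{j,i}$ follow by downward induction on $j$, the first immediately. For the second, write $\lfloor T/2^j\rfloor=4q+r$ with $0\leq r<4$. The odd numbers below $4q+r$ are the $2t+1$ with $t<\lfloor T/2^{j+1}\rfloor$, which gives $c_{j,1}$ and $c_{j,3}$. The other two values are then as follows.
$$\begin{array}{c|c|cc|cc}
r&\Gamma_j&c_{j,1}&c_{j,3}&c_{j,0}&c_{j,2}\\ \hline
0&0\mbox{ or }\bot&q&q&q&q\\
1&1&q&q&q+1&q\\
2&1\mbox{ or }\bot&q+1&q&q+1&q\\
3&0&q+1&q&q+1&q+1
\end{array}$$
The claims about the tasks follow from the case $j=0$.
\end{proof}

Now fix an assignment $X$, and let $w_i$ be the content of $R_i$, with $\bot$ read as 0. If the first component of some $w_i$ is a solution, we output it. Suppose that this is not the case. We prove that $X$ is live.

\begin{lemma}
\label{lem:period}
If $\ok=1$, then $\Gamma$ shows a number $T$. Let $p=T\bmod4$. Only chain $p$ and its predecessors can be complete. If chain $p$ is complete, then $T=\tau_p(w_p)$. If a predecessor is complete, then all bits of $R_p$ are defined, $T=\tau_p(w_p)$ and $\Gamma=\gamma(T)$.
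\end{lemma}
\begin{proof}
Some chain is complete, and all clauses of a complete chain are true. If chain $*$ is complete, then $R_0$ and $\Gamma$ are zero and $T=0=\tau_0(w_0)$. If chain $i\neq *$ is complete, the gates of $C_i$ have their correct values on $w_i$. By the window clauses, either $\Gamma$ shows $\tau_i(w_i)$, and then $p=i$, or $\Gamma=\gamma(\tau_i(w_i)+1)$, and then $p=i+1\bmod 4$. In the latter case $R_p$ holds $S_i(w_i)$, and (\ref{eq:meter}) gives $T=\tau_p(w_p)$.
\end{proof}

Exactly one task is on and has a false clause. If $\sound=0$, it is the static task. If $\sound=1$ and $\ok=0$, it is the start task, whose last clause is false. If $\ok=1$, it is task $p$. Indeed, if part 3 of this task is true, then chain $p$ is complete and $B^p=\gamma(T+1)\neq\Gamma$, so a clause of part 5 is false. Hence exactly one drive is active. Its literal is the head of the first false clause $Q$ of this task, and so it is false.

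It remains to show that setting the bit of this head to $\bot$ changes no counter. We may assume that the bit is defined, and then the only effect is that the literal opposite to the head becomes false. By Lemma~\ref{lem:clock} it suffices to check three conditions:
\begin{itemize}
\item[(a)] the clauses before $Q$ in the task remain true;
\item[(b)] if $\sound=1$, all static clauses remain true;
\item[(c)] if $\ok=1$, some chain remains complete and $\Gamma$ still shows $T$.
\end{itemize}
Condition (c) is at stake only in parts 1, 4 and 5 of task $p$.

Case 1: $Q$ is a static clause, with head $[\mu_j=0]$. Then $\sound=0$, and $[\mu_j=1]$ can occur in the static task only after $Q$.

Case 2: $Q$ is an erasing clause $[\mu_j=0]$. The literal $[\mu_j=1]$ does not occur in the task. The only static clause that can contain it is $[\mu_{j+1}=0]+[\mu_j=1]$, and $\mu_{j+1}=0$ by the order of erasing. Condition (c) holds in part 1 because the erased chain is not complete, and in part 4 because chain $p$ is complete.

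Case 3: $Q$ is a clause $[v=0]$ of chain $*$, in the start task. The literal $[v=1]$ occurs neither in this task nor in chain $*$, and the marks of the other chains are all 0.

Case 4: $Q$ is a gate clause of a gate $v$ of $C_p$. Chain $p$ is not complete, so a predecessor is. The inputs of $v$ are defined, by Lemma~\ref{lem:period} and the earlier gate clauses. The correct value of $v$ satisfies its three clauses, so the head of $Q$ asserts the correct value, and every clause of $v$ containing the opposite literal has a true input literal. No other clause before $Q$ involves $v$, which gives (a). In chain $p$, the clauses before $Q$ thus remain true, and the marks from $Q$ onwards are 0. The bit $v$ can occur elsewhere only in chain $p+1$ and, if $p=3$, in chain $*$. The marks of these chains are 0 by part 1. This gives (b).

Case 5: $Q$ is a marking clause $[\mu_j=1]$. The literal $[\mu_j=0]$ does not occur in the task. The earlier marks of the chain are 1, so for (b) it suffices that its $j$th clause is true. For a clause of chain $*$ or a gate clause, this holds because it precedes $Q$ in the task. For a window clause, note that chain $p$ is not complete. So $\Gamma=\gamma(\tau_p(w_p))=A^p$ by Lemma~\ref{lem:period} and part 2, and the clause is true.

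Case 6: $Q$ is in part 5 and concerns $\Gamma_j$. Chain $p$ is complete, so $A^p=\gamma(T)$ and $B^p=\gamma(T+1)$, and $j$ is the position where they differ. This gives (c). The other clause of part 5 on $\Gamma_j$, and the two window clauses of chain $p$ on $\Gamma_j$, are true through $A^p_j$ or $B^p_j$. The marks of all other chains are 0. This gives (a) and (b).
\end{proof}

\section{Games with many players and large jumps}
\label{sec:hard}

\begin{theorem}
\label{thm:main}
For every large enough constant $k$ and every constant $0<\eps\leq k^{1/45}$, finding an $\eps$-approximate Nash equilibrium of a symmetric negative game in compact form with strategy size at most $k$ is $\PLS$-complete, even if every delay function takes at most two values. If the strategy size is not bounded, the same holds for $\eps=\lfloor m^{1/53}\rfloor$.
\end{theorem}

\begin{proof}
Take the counter system of Theorem~\ref{thm:system}, with $J$ counters, and let $N=6^J$. Let $K\geq\max(\Delta,8)$ be an integer. We construct a game of strategy size at most $K^{44}$ in which, whenever $1+\eps<K/5$, every $\eps$-approximate Nash equilibrium gives an assignment that is not live.

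Informally, very large rewards confine all players but one to fixed groups. Only the group that holds the spare player is poor enough to react to the other rewards. Every bit and counter is stored in many groups, so that the spare player cannot become indispensable in any of them. Changes are initiated by auxiliary strategies, called pistons and latches, whose players leave for a common strategy $o$ when no constraint needs them. Together, many such departures create a reward large enough to attract the spare player and update a counter or a bit.

\paragraph{Strategies.}
We first name the strategies, and then specify each edge by the strategies that contain it. The strategies are partitioned into \emph{groups}, each with a \emph{quota}.
\begin{itemize}
\item Every bit has $K+1$ \emph{cells}. Each is a group of two strategies $z_0,z_1$, with quota 1.
\item Every counter has $K^7$ \emph{cells}. Each is a group of two strategies $c^+,c^-$, with quota $N$.
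\item The last group is the \emph{pool}. It contains a strategy $o$, $K^{14}$ \emph{pistons} for every counter, and $K^4$ \emph{latches} for every drive. Its quota is $N$ times the number of pistons, plus the number of latches.
\end{itemize}
The number $n$ of players is the sum of the quotas plus one.

The \emph{suppliers} of a counter are the strategies $c^+$ of its cells. The \emph{suppliers} of a literal $[v=i]$ are the strategies $z_i$ of the cells of $v$, and the latches of the drives whose literal is $[v=1-i]$.

\paragraph{Edges.}
Every edge has a \emph{capacity} and a positive integer \emph{weight}. Its reward is $K^{45}$ times its weight while the congestion is at most the capacity, and 1 afterwards. Each strategy has a private edge of capacity 0, whose only role is to make the strategies distinct sets. The \emph{light} edges are given by the table, with one edge for each possible choice of the listed strategies.
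\begin{center}
\begin{tabular}{l|l|c|c}
name & strategies containing it & capacity & weight\\ \hline
sink & $o$ & $n$ & $K^{13}$\\
pull & a piston of a counter, and a $c^+$ of that counter & $N$ & $1$\\
pull & a latch of a drive with literal $[v=i]$, and a $z_i$ of $v$ & $1$ & $K^{10}$\\
hold & a latch of a drive $(\ell,a,b)$, a $c^+$ of $a$, and a $c^-$ of $b$ & $N+1$ & $1$
\end{tabular}
\end{center}
There are two kinds of \emph{heavy} edges, and each heavy edge has an \emph{owner}.
\begin{itemize}
\item Let $\omega$ be a piston or a strategy $c^-$ of a counter $y$. For every form of $y$, with constant $\kappa$, and every choice of one supplier for each of its terms, there is a \emph{check edge} of capacity $N-\kappa$. It lies in $\omega$, which owns it, and in the chosen suppliers.
\item Any two latches whose drives have opposite literals share an \emph{exclusion edge} of capacity 1, owned by one of the two.
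\end{itemize}
Order the owners by listing first the strategies $c^-$, following the order of the counters, and then the pistons and latches. All edges owned by $\omega$ have the same weight $W_\omega$. It is $K$ times the total weight of the light edges and of the edges with later owners. Finally, every group has a \emph{quota edge}, which lies in all its strategies and has the quota as capacity. Its weight is $K$ times the total weight of all light and heavy edges.

A term has at most $K^7$ suppliers. So a supplier contains at most $\Delta\cdot2K^{14}\cdot K^{28}\leq2K^{43}$ check edges, and an owner owns at most $\Delta K^{35}$ of them. Every strategy contains at most $K^{15}$ other edges. Hence the strategy size is at most $K^{44}$. The compact form is computed in time polynomial in $K$ and the size of the system.

\paragraph{Equilibria.}
An edge is \emph{short} in a vector $x'$ if its congestion is below its capacity. Let $w(x',z)$ be the total weight of the edges of $z$ that are short in $x'$. A player who joins $x'$ on strategy $z$ gets the large reward on exactly these edges.

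Fix an $\eps$-approximate Nash equilibrium $x$, where $1+\eps<K/5$. There are no strategies $z,z'$ with $x_z\geq1$ and
\begin{equation}
\label{eq:move}
w(x-z,z')\ \geq\ \max\Big(1,\ \frac K4\,w(x-z,z)\Big).
\end{equation}
Otherwise $u_z(x)\leq K^{45}w(x-z,z)+K^{44}\leq5K^{44}w(x-z,z')\leq(5/K)\,u_{z'}(x-z+z')$, which gives an $\eps$-move.

If some group had fewer players than its quota, another would have more, and a move from the latter to the former would satisfy (\ref{eq:move}). So one group, which we call \emph{open}, has one player above its quota, and all others meet their quotas exactly. Call a strategy $z$ of the open group \emph{free} if $x_z\geq1$ and no heavy edge is short in $x-z$. For free $z$, only light edges count in $w(x-z,z)$. The sink edge is always short in $x-z$, so (\ref{eq:move}) with $z'=o$ shows that
\begin{equation}
\label{eq:cheap}
\mbox{no free strategy $z$ has }w(x-z,z)\leq K^{12}.
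\end{equation}

\begin{lemma}
\label{lem:free}
Let $z$ be in the open group, with $x_z\geq1$. Suppose that every heavy edge of $z$ that is short in $x-z$ is a check edge with $z$ as a supplier. If $z$ is a supplier, suppose also that at least $K/2$ other suppliers of the same term have at most $x_z-1$ players. Then $z$ is free.
\end{lemma}
\begin{proof}
Suppose not, and let $\omega$ be the first owner of an edge that is short in $x-z$. Let $s$ be the number of short edges owned by $\omega$ that lie in $z$. Then $w(x-z,z)\leq(s+1/K)W_\omega$. Replacing $z$ in one of these $s$ edges by one of the other suppliers in the statement gives a short edge owned by $\omega$, and all edges so obtained are distinct. Therefore $w(x-z,\omega)\geq\max(1,sK/2)\,W_\omega$, and (\ref{eq:move}) holds with $z'=\omega$.
\end{proof}

\begin{lemma}
\label{lem:pool}
The open group is the pool, $x_o\geq1$, and no heavy edge is short in $x$.
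\end{lemma}
\begin{proof}
The last claim follows from the first two, since $o$ is then free by Lemma~\ref{lem:free}. We rule out the other possibilities.

Case 1: a cell $\{z_0,z_1\}$ of a bit $v$ is open. Either some $z_i$ has both players, or each has one and, for some $i$, at least $K/2$ of the other cells of $v$ have no player on their strategy of index $i$. In both situations $z_i$ is free by Lemma~\ref{lem:free}. In particular no heavy edge is short in $x$.

By (\ref{eq:cheap}), a pull edge of $z_i$ is short in $x-z_i$. So $x_{z_0}=x_{z_1}=1$, and some latch $z^*$ supplying $[v=1-i]$ is empty. A check edge of $z_{1-i}$ has the same congestion in $x-z_{1-i}$ as its counterpart with $z^*$ in place of $z_{1-i}$ has in $x$. Hence $z_{1-i}$ is free. The exclusion edges of $z^*$ show that no latch of a drive with literal $[v=1-i]$ is empty. So $w(x-z_{1-i},z_{1-i})=0$, contradicting (\ref{eq:cheap}).

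Case 2: a cell $\{c^+,c^-\}$ of a counter is open. Write $x_{c^+}=t+1$ and $x_{c^-}=N-t$. We first show that $c^+$ or $c^-$ is free. If at least $K/2$ other cells $\bar c$ of this counter have $x_{\bar c^+}\leq t$, then $t\geq0$ and $c^+$ is free by Lemma~\ref{lem:free}. Otherwise some other cell has $x_{\bar c^+}\geq t+1$, that is $x_{\bar c^-}\leq x_{c^-}-1$. Suppose that $c^-$ owns an edge that is short in $x-c^-$. Then $t\geq0$, and the corresponding edge of $\bar c^-$ is short in $x$. All heavy edges of $c^+$ have owners later than $\bar c^-$, so the move from $c^+$ to $\bar c^-$ satisfies (\ref{eq:move}). Hence $c^-$ owns no such edge, and it is free by Lemma~\ref{lem:free}.

The hold edges of $c^+$, and those of $c^-$, weigh at most $\Delta K^4K^7\leq K^{12}$ in total. So by (\ref{eq:cheap}), $c^-$ is not free, $c^+$ is free, and a pull edge of $c^+$ is short in $x-c^+$. The piston $\pi$ of this edge has $x_\pi+t<N$, that is $x_\pi\leq x_{c^-}-1$. No heavy edge is short in $x$, and the check edges of $c^-$ have the same suppliers and capacities as those of $\pi$. Therefore $c^-$ is free after all, a contradiction.

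Case 3: the pool is open and $x_o=0$. Then some piston has more than $N$ players, or some latch has at least two. Call it $z$. It is free by Lemma~\ref{lem:free}, where for a latch we use the $K+1$ suppliers in cells. No pull edge of $z$ is short in $x-z$. If $z$ is a latch of $(\ell,a,b)$, no hold edge of $z$ is short in $x-z$ either. Indeed $a$ is a form of $b$, so by the check edges any $c^+$ of $a$ and any $c^-$ of $b$ have at least $N$ players together. Thus $w(x-z,z)=0$, contradicting (\ref{eq:cheap}).
\end{proof}

We now know that $w(x-o,o)=K^{13}$. Applying (\ref{eq:move}) with $z=o$ gives
\begin{equation}
\label{eq:strong}
w(x,z')<K^{14}\qquad\mbox{for every strategy }z'.
\end{equation}
All cells meet their quotas exactly. Define the assignment $X$ by $v=i$ if every cell of $v$ has its player on $z_i$, and $v=\bot$ if the cells disagree. Let the \emph{supply} of a term be the least number of players on one of its suppliers. For a counter $y$, let $\hat y$ be the minimum of its forms when every term is replaced by its supply. Then a piston or a strategy $c^-$ of $y$ owns no short edge if and only if it has at least $N-\hat y$ players.

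\begin{lemma}
\label{lem:counters}
Every cell of a counter $y$ has $x_{c^+}=\hat y$, and every piston of $y$ has $N-\hat y$ players.
\end{lemma}
\begin{proof}
No check edge is short, so $x_{c^+}=N-x_{c^-}\leq\hat y$. Literals have supply at most 1, and by induction the $j$th counter has $\hat y\leq6^j\leq N$. A piston with more than $N-\hat y$ players would be free, and its light edges weigh $K^7$ in total, contradicting (\ref{eq:cheap}). So all pistons have exactly $N-\hat y$ players. If $x_{c^+}<\hat y$, then the $K^{14}$ pull edges of $c^+$ are short, contradicting (\ref{eq:strong}).
\end{proof}

\begin{lemma}
\label{lem:latches}
Let $(\ell,a,b)$ be a drive. If $\hat a>\hat b$, none of its latches is free. If one of its latches is empty, then $\hat a>\hat b$ and $\ell$ is true in $X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:counters}, the $K^{14}$ hold edges of a latch $z$ have congestion $x_z+N+\hat a-\hat b$. If $\hat a>\hat b$ and $x_z\geq1$, they are not short in $x-z$. The pull edges of $z$ weigh $(K+1)K^{10}\leq K^{12}$ in total, so the first claim follows from (\ref{eq:cheap}).

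Suppose that a latch $z^*$ is empty. Its hold edges are not short by (\ref{eq:strong}), so $\hat a>\hat b$. A nonempty latch of the same drive would be free, because each of its heavy edges has a counterpart with $z^*$ in its place, which is not short. Hence all $K^4$ latches are empty. If $\ell=[v=i]$ were false, some $z_i$ of $v$ would be empty, and would contain $K^4$ short pull edges of weight $K^{10}$. This contradicts (\ref{eq:strong}).
\end{proof}

By Lemma~\ref{lem:latches}, an empty latch supplies a literal that is false in $X$. So the supply of every literal is its value in $X$. By Lemma~\ref{lem:counters} and induction, $\hat y=y(X)$ for every counter $y$.

Suppose that $X$ is live, and let $(\ell,a,b)$ be its active drive. By Lemma~\ref{lem:latches} no latch is empty, since the other drives are inactive and $\ell$ is false. Let $z$ be a latch of the active drive, and let $X'$ be $X$ with the bit of $\ell$ set to $\bot$. No exclusion edge is short in $x-z$, because all other latches are nonempty. In $x-z$ every literal has supply at least its value in $X'$, and every counter $y$ has supply $y(X)=y(X')$. So every form of $y$ still evaluates to at least $y(X')=\hat y$, and no check edge is short. Thus $z$ is free, contradicting Lemma~\ref{lem:latches}.

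Hence $X$ is not live, and by Theorem~\ref{thm:system} it yields a solution of \textsc{LocalOpt}. For the first statement of the theorem take $K=\lfloor k^{1/44}\rfloor$, so that $1+k^{1/45}<K/5$ when $k$ is large enough. For the second, take $K$ to be the size of the counter system, or a large enough constant if that is larger. There are at most $2J\Delta K^{49}\leq2K^{51}$ check edges, so $m\leq K^{52}$ and $1+m^{1/53}<K/5$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1), pages 1--8, 1981.

\bibitem{BMW56} M. Beckmann, C. McGuire and C. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{CFGS11} I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In \emph{Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science}, pages 532--541, 2011.

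\bibitem{CS07} S. Chien and A. Sinclair. Convergence to approximate Nash equilibria in congestion games. In \emph{Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms}, pages 169--178, 2007.

\bibitem{FPT04} A. Fabrikant, C. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. In \emph{Proceedings of the 36th ACM Symposium on Theory of Computing}, pages 604--612, 2004.

\bibitem{FGMS20} J. Fearnley, S. Gordon, R. Mehta and R. Savani. Unique end of potential line. \emph{Journal of Computer and System Sciences}, 114, pages 1--35, 2020.

\bibitem{H26} T. Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757, 2026.

\bibitem{HY17} P. Hub\'a\v{c}ek and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. In \emph{Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms}, 2017.

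\bibitem{JPY88} D. Johnson, C. Papadimitriou and M. Yannakakis. How easy is local search? \emph{Journal of Computer and System Sciences}, 37(1), pages 79--100, 1988.

\bibitem{K89} M. Krentel. Structure in locally optimal solutions. In \emph{Proceedings of the 30th IEEE Symposium on Foundations of Computer Science}, pages 216--221, 1989.

\bibitem{MRSZ11} F. Magniez, M. de Rougemont, M. Santha and X. Zeitoun. The complexity of approximate Nash equilibrium in congestion games with negative delays. arXiv:1102.1161, 2011. Revised version in \emph{Proceedings of the 7th International Workshop on Internet and Network Economics}, 2011.

\bibitem{NWF78} G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14, pages 265--294, 1978.

\bibitem{R73} R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory}, 2, pages 65--67, 1973.

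\bibitem{ST25} D. Scheder and J. Tantow. PLS-complete problems with lexicographic cost functions: Max-$k$-SAT and Abelian permutation orbit minimization. arXiv:2510.15712, 2025.

\bibitem{SV08} A. Skopalik and B. V\"ocking. Inapproximability of pure Nash equilibria. In \emph{Proceedings of the 40th ACM Symposium on Theory of Computing}, pages 355--364, 2008.

\end{thebibliography}

\end{document}
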